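\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\El}{\mathcal E}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Guaranteed Finite Boundary Sampling for Set-Membership Filtering with Radar Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-membership filter that linearizes a sensor has to enclose the linearization remainder over the current state ellipsoid. Wang, Shen, Zhu and Pan proved that, for a planar range--bearing radar, it is enough to examine the whole boundary of the state ellipse. We replace this continuum by finitely many points and retain guaranteed containment. For every ellipse that avoids the sensor, we give at most $N$ boundary points in closed form such that any ellipse covering their remainders covers all remainders after dilation by $1+O(N^{-2})$. The implied constant is absolute, although we do not evaluate it. The order $N^{-2}$ is optimal, and no sample chosen independently of the ellipse admits any uniform dilation factor. For two- and three-dimensional radars, with or without range rate, we also prove a fully explicit factor $\sec(\mu\delta)$ for boundary samples of covering radius $\delta<\pi/(2\mu)$. For each model, $\mu$ depends only on the ratio between the longest position semiaxis and the distance to the sensor (in three dimensions, to the vertical axis through it), which must be positive. Finally, we show that the topological form of the planar theorem is false in three dimensions.
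\end{abstract}

\noindent{\bf keywords:} Set-membership filter; target tracking; boundary sampling; bounding ellipsoid; Bernstein inequality.

\section{Introduction}

When only bounds on the noises are available, the state of a dynamic system can be estimated by a set that is certain to contain it. Ellipsoidal filters of this kind go back to Schweppe \cite{Sch}, and their semidefinite programming (SDP) form to El Ghaoui and Calafiore \cite{EC}. For a nonlinear system, the certainty depends on a valid enclosure of the linearization remainder. Scholte and Campbell \cite{SC} compute one by interval arithmetic, which can be conservative.

Wang, Shen, Zhu and Pan \cite{WSZP} instead fit a smallest ellipsoid to sampled remainders. Their main geometric result \cite[Theorem 4.4]{WSZP} concerns the Taylor remainder $g$ of the planar range--bearing sensor, written as a function on the unit disc $\B$. It states that
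\begin{equation}\label{old}
\partial g(\B)\subset g(\partial\B)
\end{equation}
if the state ellipse misses the branch cut of the bearing. The filter uses the consequence that an ellipse containing $g(\partial\B)$ contains $g(\B)$. However, it evaluates only finitely many points of $\partial\B$, and the adequacy of such a sample is supported in \cite{WSZP} by simulation alone.

The method was developed further in \cite{Tight,Fusion,Dual}. In \cite[Section 4]{Dual} it is remarked that boundary points suffice for two- and three-dimensional radars, and the discretization is justified by bounds on the measure of the violated constraints. Such bounds do not give containment. Lew, Bonalli, Janson and Pavone \cite{LBJP} prove an $O(\delta^2)$ Hausdorff bound for the convex hull of the image of a boundary $\delta$-net under a submersion. A Taylor remainder is not a submersion, since its derivative vanishes at the center. Moreover, a Hausdorff bound involves Lipschitz constants and gives no relative accuracy in the thin directions of the remainder set. Moment relaxations \cite{TLY} certify enclosing ellipsoids of semialgebraic sets, but the bearing is not semialgebraic.

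In this paper, we prove finite versions of the boundary theorem with relative error bounds. They hold for all linearization matrices at once, provided that the state ellipsoid avoids the sensor or, in three dimensions, the vertical axis through it.
\begin{itemize}
\item For the sensor of \cite{WSZP}, at most $9M$ explicit boundary points give the dilation factor $(1-C/M^2)^{-1}$ whenever $M^2>C$ (Theorem \ref{uniform}). The constant $C$ is absolute, however thin the ellipse is and however close it comes to the sensor.
\item For two- and three-dimensional radars, with or without range rate, every sufficiently dense boundary sample has an explicit dilation factor (Theorem \ref{net}). It depends on the ellipsoid only through one ratio of size to distance.
\item For the two radars without range rate, the resulting orders in the sample size are optimal. In the plane, a uniform factor is possible only if the sample depends on the ellipse (Theorem \ref{lower}).
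\end{itemize}
We also show that \eqref{old} fails for the three-dimensional radar (Proposition \ref{counter}), so that convex hulls are the appropriate setting beyond the plane.

Several ideas come from elsewhere. The qualitative criterion in Theorem \ref{criterion} is essentially Osserman's convex hull theorem \cite{Oss} for a graph. We use norming sets in the sense of \cite{BY}, and secant bounds are familiar for polynomial meshes \cite{PV}. Deriving uniform inequalities from bounded valence follows Roytwarf and Yomdin \cite{RY}. Using annuli to avoid a loss near singularities is an idea from the complex cells of Binyamini and Novikov \cite{BN}. Polytope approximation \cite{BI} shows that good small samples exist for each given remainder set, but it selects them using that set. Our planar sample requires only the roots of one quadratic equation.

Section \ref{s2} fixes the notation, and Section \ref{s3} treats the full boundary. Section \ref{s4} contains the finite-sample theorems and the resulting algorithm. Examples and conclusions follow in Sections \ref{s5} and \ref{s6}. The counterexample and the lower bounds are proved in the Appendix.

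\section{Preliminaries}\label{s2}

\subsection{Problem formulation}

Let $h:\Omega\to\R^m$ be a $C^2$ function on an open set $\Omega\subset\R^n$, $n\ge2$. Let $\B$ and $\Sp$ be the closed unit ball and the unit sphere of $\R^n$. The state ellipsoid is $\hat x+E\B\subset\Omega$, with $E$ invertible. For an $m\times n$ matrix $A$, the remainder is
\[
g_A(u)=h(\hat x+Eu)-h(\hat x)-AEu,\qquad u\in\B .
\]
We write $g$ for the Taylor remainder, where $A$ is the Jacobian of $h$ at $\hat x$. If $h$ depends on only some state coordinates, we use the projection of the state ellipsoid onto them.

For $P\succ0$, let $\El(e,P)=\{\zeta:(\zeta-e)^TP^{-1}(\zeta-e)\le1\}$. We call a set $U\subset\B$ \emph{$\kappa$-sufficient} if, for all $A$, $e$ and $P$,
\begin{equation}\label{suff}
g_A(U)\subset\El(e,P)\quad\Longrightarrow\quad g_A(\B)\subset\El(e,\kappa^2P).
\end{equation}
Let $V$ be the space of functions $f(u)=c_0+c^Tu+\lambda^Th(\hat x+Eu)$ with real coefficients.

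\begin{lemma}\label{norming}
If $\max_\B|f|\le\kappa\max_U|f|$ for every $f\in V$, then $U$ is $\kappa$-sufficient.
\end{lemma}
\begin{proof}
Suppose $g_A(U)\subset\El(e,P)$. For each $\lambda$, the function $f=\lambda^T(g_A-e)\in V$ satisfies $|f|\le(\lambda^TP\lambda)^{1/2}$ on $U$. Hence $|f|\le\kappa(\lambda^TP\lambda)^{1/2}$ on $\B$. These inequalities, for all $\lambda$, describe $\El(e,\kappa^2P)$.
\end{proof}

\subsection{Radar models}

Place the sensor at the origin, and let $p$ and $v$ be the relative position and velocity. The range is $r=\|p\|$, the bearing is $\theta=\arg(p_1+ip_2)$, and the range rate is $\dot r=p^Tv/r$. In space, put $\rho=(p_1^2+p_2^2)^{1/2}$, so that the elevation is $\psi=\arctan(p_3/\rho)$. We consider four models, each with an integer $\nu$ that is used in Section \ref{s4}.
\[
\begin{array}{c|c|c|c}
\text{model}&\text{state}&h&\nu\\ \hline
\mathrm{R2}&p\in\R^2&(r,\theta)&6\\
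\mathrm{D2}&(p,v)\in\R^4&(r,\theta,\dot r)&8\\
\mathrm{R3}&p\in\R^3&(r,\theta,\psi)&20\\
\mathrm{D3}&(p,v)\in\R^6&(r,\theta,\psi,\dot r)&24
\end{array}
\]
Let $\ell$ be the longest semiaxis of the position ellipsoid. Let $d$ be the distance from that ellipsoid to the sensor (R2, D2) or to the axis $\rho=0$ (R3, D3). \emph{Throughout, we assume $d>0$.} By convexity, $\theta$ then has a smooth branch near the ellipsoid, and the remainder does not depend on the branch. For R2, the assumption follows from the hypothesis of \eqref{old}.

\section{Ellipsoid bounding of the remainder from the boundary}\label{s3}

We first identify the sensors for which the interior of $\B$ can be ignored.

\begin{theorem}\label{criterion}
The following are equivalent.
\begin{itemize}
\item[(a)] No matrix $\sum_i\lambda_i\nabla^2h_i(x)$, with $x\in\Omega$ and $\lambda\in\R^m$, is positive definite.
\item[(b)] For every state ellipsoid in $\Omega$, every $f\in V$ attains its maximum over $\B$ on $\Sp$.
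\item[(c)] For every state ellipsoid in $\Omega$, every ellipsoid containing $g(\Sp)$ contains $g(\B)$.
\end{itemize}
These conditions imply $\conv g_A(\B)=\conv g_A(\Sp)$ for every $A$. They hold for all four radar models.
\end{theorem}
\begin{proof}
If (b) fails for $f$, then $f+\eta\|u\|^2$ has an interior maximum for small $\eta>0$. At that point $\nabla^2f\preceq-2\eta I$, so (a) fails for $-\lambda$. Condition (b) says that the two convex hulls have the same support function, and this implies (c).

If (a) fails at $x$ and $\lambda$, take a small ball centered at $x$ as the state ellipsoid. Then $\lambda^Tg>0$ on $\Sp$. The compact set $g(\Sp)$ lies in a ball inside the open half-space $\lambda^T\zeta>0$. This ball omits $g(0)=0$, so (c) fails.

Every radar measurement is positively homogeneous of degree $0$ or $1$ in the state. Therefore $x^T\nabla^2h_i(x)x=0$ for all $i$, with $x\ne0$, which gives (a).
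\end{proof}

\begin{proposition}\label{counter}
For R3 there are state ellipsoids with $d>0$ such that $\partial g(\B)\not\subset g(\Sp)$.
\end{proposition}
\noindent\textbf{Proof:} See Appendix.

\begin{remark}
The plane is special for the following reason. If $\hat x=(\hat r,0)$ in R2, then $g_1=r(1-\cos\theta)$ and $g_2=\theta-(g_1/\hat r)\cot(\theta/2)$. For fixed $g_1>0$, the latter has positive derivative in $\theta$. Thus $g$ is a diffeomorphism on each side of the line of sight, and it vanishes on that line. This recovers \eqref{old}.
\end{remark}

\section{Guaranteed set-membership filtering for target tracking}\label{s4}

\subsection{Arbitrary boundary samples}

The \emph{covering radius} of a finite set $U\subset\Sp$ is the largest angular distance from a point of $\Sp$ to $U$. For $\sigma>0$, define
\[
H(\sigma)=1+2\sum_{k\ge1}\frac{k\sigma}{\sinh k\sigma}.
\]
This function decreases to $1$ as $\sigma\to\infty$. Comparison with $\int_0^\infty x/\sinh x\,dx=\pi^2/4$ gives $H(\sigma)\le1+\pi^2/(2\sigma)$.

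\begin{theorem}\label{net}
For any of the four radar models, with $d>0$, put
\[
\sigma=\log(1+d/\ell),\qquad \mu=\nu H(\sigma).
\]
Every finite set $U\subset\Sp$ with covering radius $\delta<\pi/(2\mu)$ is $\sec(\mu\delta)$-sufficient.
\end{theorem}

In particular, for large $N$, a well-spread set of $N$ points gives $\kappa=1+O(\mu^2N^{-2/(n-1)})$. No bound on the condition number of $E$ is required. The proof uses three lemmas. Zeros are counted with multiplicity, and $\|F\|$ denotes the maximum of $|F|$ on $\R$.

\begin{lemma}\label{zeros}
Let $r_1,\dots,r_k$ be holomorphic on a domain in $\mathbb C/2\pi\mathbb Z$, and let each $r_j^2$ be a trigonometric polynomial of degree at most $2$. Let $\Psi$ be a complex polynomial of total degree at most $D$ in $\cos t,\sin t,r_1,\dots,r_k$. Then $\Psi\equiv0$, or $\Psi$ has at most $2^{k+1}D$ zeros in the domain.
\end{lemma}
\begin{proof}
For $k=0$ this is the usual bound for trigonometric polynomials. For $k\ge1$, write $\Psi=\Psi_0+\Psi_1r_k$, where $\Psi_0$ and $\Psi_1$ do not involve $r_k$ and have degrees at most $D$ and $D-1$. Suppose $\Psi\not\equiv0$. If $\Psi_0-\Psi_1r_k\equiv0$, then $\Psi=2\Psi_0$ and induction applies. Otherwise, apply induction to $\Psi(\Psi_0-\Psi_1r_k)=\Psi_0^2-\Psi_1^2r_k^2$, which is nonzero and has degree at most $2D$.
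\end{proof}

\begin{lemma}[Bernstein Lemma]\label{bern}
Let $\Phi$ be nonconstant, $2\pi$-periodic and holomorphic in $|\operatorname{Im}t|<\sigma$, and real on $\R$. Suppose that it takes each real value at most $2\nu$ times per period. Then
\[
|\Phi'(t)|\le\nu H(\sigma)\sqrt{\|\Phi\|^2-\Phi(t)^2},\qquad t\in\R .
\]
\end{lemma}
\begin{proof}
Normalize $\|\Phi\|=1$. The Green function of the complement of $[-1,1]$ is
\[
G(\zeta)=\log2+\frac1\pi\int_0^\pi\log|\zeta-\cos\varphi|\,d\varphi,\qquad G(\cos w)=|\operatorname{Im}w| .
\]
The function $q=G\circ\Phi$ is continuous, subharmonic and nonnegative in the strip, and it vanishes on $\R$.

For real $c$, let $m_c(s)$ be the mean of $\log|\Phi-c|$ over a period of the line $\operatorname{Im}t=s$. By Jensen's formula, $m_c$ is convex and piecewise linear, and its slope jumps by the number of zeros on that line. By reflection, $m_c$ is even. Its slopes therefore lie in $[-\nu,\nu]$, so $m_c(b)\le m_c(0)+\nu b$ for $0<b<\sigma$. Averaging over $c=\cos\varphi$ shows that the mean of $q(\cdot+ib)$ is at most $\nu b$. Since $q\ge0$, all Fourier coefficients $q_k$ of $q(\cdot+ib)$ satisfy $|q_k|\le\nu b$.

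The maximum principle on the periodic strip $0\le\operatorname{Im}t\le b$ gives
\[
q(t+is)\le q_0\frac sb+\sum_{k\ne0}q_ke^{ikt}\frac{\sinh ks}{\sinh kb},\qquad t\in\R,\ 0<s<b .
\]
Hence $\limsup_{s\downarrow0}q(t+is)/s\le\nu H(b)$. If $|\Phi(t)|<1$, then $q=|\operatorname{Im}\arccos\Phi|$ near $t$, so the limit equals $|\Phi'(t)|/\sqrt{1-\Phi(t)^2}$. If $|\Phi(t)|=1$, then $\Phi'(t)=0$. Let $b\uparrow\sigma$.
\end{proof}

\begin{lemma}\label{cosine}
Let $F$ be real and $2\pi$-periodic, and let $\Phi=F'$ satisfy the hypotheses of Lemma \ref{bern}. Put $\mu=\nu H(\sigma)$. If $|F(t_0)|=\|F\|$, then $|F(t_0+s)|\ge\|F\|\cos\mu s$ for $|s|\le\pi/(2\mu)$.
\end{lemma}
\begin{proof}
Put $K=\|\Phi\|$. By Lemma \ref{bern}, $\arcsin(\Phi/K)$ is $\mu$-Lipschitz on $\R$. Choose $t_1$ with $|\Phi(t_1)|=K$. For one fixed sign, $\pm\Phi(t_1+s)\ge K\cos\mu s$ on $|s|\le\pi/(2\mu)$. Integration gives $2K/\mu\le2\|F\|$.

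Since $\Phi(t_0)=0$, we also have $|\Phi(t_0+s)|\le K\sin\mu|s|$ on the same range. Thus
\[
|F(t_0+s)-F(t_0)|\le(K/\mu)(1-\cos\mu s)\le\|F\|(1-\cos\mu s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{net}]
Let $f\in V$. By Theorem \ref{criterion}, $|f|$ attains its maximum over $\B$ at some $u^*\in\Sp$. Take a great circle $u(t)$, parametrized by arclength, through $u^*$ and a nearest point of $U$. Put $F(t)=f(u(t))$. We may assume that $F$ is nonconstant, and we verify the hypotheses of Lemma \ref{bern} for $F'$.

The position is $p(t)=\hat p+E_pu(t)$, where $\|E_p\|=\ell$. For real $t,s$, we have $u(t+is)=u(t)\cosh s+iu'(t)\sinh s$. Therefore, if $|s|<\sigma$,
\[
\|\operatorname{Re}p(t+is)\|\ge d-\ell(\cosh s-1)>\ell|\sinh s|\ge\|\operatorname{Im}p(t+is)\| .
\]
It follows that $p^Tp$ has positive real part in the strip. In the spatial models, the same argument applies to $(p_1,p_2)$. Thus $r$, and $\rho$ where it occurs, extend to periodic holomorphic functions without zeros.

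The function $F'$ is a trigonometric polynomial of degree at most one plus a linear combination of
\[
\frac{p^Tp'}{r},\qquad
\frac{p_1p_2'-p_2p_1'}{\rho^2},\qquad
\frac{\rho^2p_3'-p_3(p_1p_1'+p_2p_2')}{\rho r^2},\qquad
\frac{r^2(p^Tv)'-(p^Tv)(p^Tp')}{r^3}.
\]
These are the derivatives of $r,\theta,\psi,\dot r$, with $\rho=r$ in the plane. For the models R2, D2, R3, D3, multiply $F'-c$ by $r^2$, $r^3$, $\rho^2r^2$, $\rho^2r^3$, respectively. Lemma \ref{zeros} applies with $(k,D)=(1,3),(1,4),(2,5),(2,6)$. It gives at most $12,16,40,48$ zeros, which is $2\nu$ in each case.

Lemma \ref{cosine} now yields $\max_U|f|\ge\cos(\mu\delta)\max_\B|f|$. Lemma \ref{norming} completes the proof.
\end{proof}

\subsection{Boundary samples with an absolute constant}

The number $\mu$ is unbounded as $d/\ell\to0$. For R2, we now remove this dependence entirely by grading the sample.

Identify $\R^2$ with $\mathbb C$, and let $E_1,E_2\in\mathbb C$ be the columns of $E$. The boundary of the state ellipse is
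\[
z(t)=\hat x+\alpha e^{it}+\beta e^{-it},\qquad \alpha=\tfrac12(E_1-iE_2),\quad\beta=\tfrac12(E_1+iE_2).
\]
Let $w_j$ be the nonzero roots of $\alpha w^2+\hat xw+\beta=0$. There are one or two, and none has modulus one. With $\langle t\rangle=\dist(t,2\pi\mathbb Z)$, put
\[
t_j=\arg w_j,\qquad s_j=-\log|w_j|,\qquad a_{jl}=\sqrt{\langle t_j-t_l\rangle^2+s_l^2}>0 .
\]
For a positive integer $M$, let $T_M$ be the $2\pi$-periodic set generated by the numbers
\begin{equation}\label{mesh}
\frac{2\pi k}{M}\quad\text{and}\quad t_j\pm a_{jl}\Big(\frac{M^2}{k^2}-1\Big),\qquad k=1,\dots,M,\quad\text{all }j,l .
\end{equation}
The sample $U_M=\{(\cos t,\sin t):t\in T_M\}$ has at most $9M$ points.

\begin{theorem}\label{uniform}
There is an absolute constant $C$ with the following property. For the model R2, every state ellipse that does not contain the sensor, and every integer $M>\sqrt C$, the set $U_M$ is $(1-C/M^2)^{-1}$-sufficient.
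\end{theorem}

Two further lemmas are needed. A holomorphic function is \emph{$k$-valent} if it takes each complex value at most $k$ times. We use Cartwright's theorem (\cite{Car}; see \cite[Chapter 2]{Hay}): if $\varphi(\zeta)=\sum_jc_j\zeta^j$ is $k$-valent in the unit disc, then
\[
|\varphi(\zeta)|\le A_k\max_{0\le j\le k}|c_j|\,(1-|\zeta|)^{-2k},
\]
where $A_k$ depends only on $k$.

\begin{lemma}\label{valent}
Let $\mathcal D\subset\mathbb C$ be a domain, $K\subset\mathcal D$ a compact set, and $J\subset\mathcal D$ a compact real interval of positive length. There is a constant $C(\mathcal D,K,J)$ such that every constant or $12$-valent holomorphic function $\varphi$ on $\mathcal D$ satisfies
\[
\max_K|\varphi|\le C(\mathcal D,K,J)\max_{x,y\in J}\Big|\int_x^y\varphi\Big| .
\]
\end{lemma}
\begin{proof}
Fix $x_0\in J$ and put $|\varphi|_*=\max_{0\le j\le12}|\varphi^{(j)}(x_0)|$. Apply Cartwright's theorem and Cauchy's estimates along finite chains of discs. This bounds $\varphi$ on each compact subset of $\mathcal D$ by a fixed multiple of $|\varphi|_*$. In particular, the functions with $|\varphi|_*=1$ form a normal family.

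The maximum of the integrals is bounded away from zero on this family. Otherwise, a locally uniform limit would vanish on $J$, hence on $\mathcal D$, while having $|\varphi|_*=1$. The claim follows by homogeneity.
\end{proof}

\begin{lemma}[Curvature Lemma]\label{curv}
There is an absolute constant $C_0$ such that, for every $f\in V$, the function $F(t)=f(\cos t,\sin t)$ satisfies
\[
|F''(t)|\le C_0\|F\|\,W(t),\qquad W(t)=1+\sum_{j,l}\frac{a_{jl}}{(a_{jl}+\langle t-t_j\rangle)^3},\qquad t\in\R .
\]
\end{lemma}
\begin{proof}
We write $\lesssim$ for an inequality up to an absolute constant. Put $z^*(\zeta)=\overline{z(\bar\zeta)}$. The zeros of $zz^*$ form the set $Z=\{t_j\pm is_j\}+2\pi\mathbb Z$. On $\R$, the derivative $F'$ equals
\begin{equation}\label{Phi}
\Phi=L'+\lambda_1r'+\frac{\lambda_2}{2i}\Big(\frac{z'}{z}-\frac{(z^*)'}{z^*}\Big),\qquad r^2=zz^*,
\end{equation}
where $L$ is a trigonometric polynomial of degree at most one. Consider a domain of diameter at most $2$ that avoids $Z$ and carries a holomorphic branch of $r$. Lemma \ref{zeros}, applied to $r^2(\Phi-c)$ for complex $c$, shows that $\Phi$ is constant or $12$-valent there.

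\emph{Step 1: discs.} For real $t$, put $R=\min\{1,\dist(t,Z)\}$. Apply Lemma \ref{valent} to $R\Phi(t+R\zeta)$ on the unit disc, with $K=\{|\zeta|=1/2\}$ and $J=[0,1/2]$. The integrals in that lemma are differences of values of $F$. Hence $|\Phi|\lesssim\|F\|/R$ on the circle of radius $R/2$ about $t$. Cauchy's estimate gives
\begin{equation}\label{disc}
|F''(t)|\lesssim\|F\|\min\{1,\dist(t,Z)\}^{-2}.
\end{equation}

\emph{Step 2: annuli.} Suppose that $c$ is real, $0<a<b\le1$, and the annulus $\mathcal A=\{a<|\zeta-c|<b\}$ avoids $Z$. Let $t$ be real, with $s=|t-c|$ and $4a<s<b/4$. We claim that
\begin{equation}\label{neck}
|F''(t)|\lesssim\|F\|\,(b^{-2}+as^{-3}).
\end{equation}
By conjugation, $z$ and $z^*$ have equally many zeros in the disc $|\zeta-c|\le a$. Thus $zz^*$ has even winding number on the circles about $c$ in $\mathcal A$, and $r$ has a single-valued branch on $\mathcal A$. Choose the branch that is positive on the component of $\mathcal A\cap\R$ containing $t$. Then \eqref{Phi} extends $F'$ from that component to $\mathcal A$.

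The integral of $\Phi$ around such a circle is zero. Indeed, $L$ and $r$ are single-valued, and the two logarithmic derivatives have equal integrals. Therefore
\[
\Phi(\zeta)=\sum_{k\ne-1}c_k(\zeta-c)^k .
\]
For $R=2a$ and $R=b/2$, apply Lemma \ref{valent} to $R\Phi(c+R\zeta)$ on $1/2<|\zeta|<2$. Take $K$ to be the unit circle and $J=\pm[1,3/2]$, with the sign of $t-c$. We obtain $|c_k|\lesssim\|F\|R^{-k-1}$ for both radii and all $k$. Consequently,
\[
|F''(t)|\lesssim\|F\|\Big(\frac4{b^2}\sum_{k\ge1}k\Big(\frac{2s}b\Big)^{k-1}+\frac{2a}{s^3}\sum_{k\ge2}k\Big(\frac{2a}s\Big)^{k-2}\Big)
\le\|F\|\Big(\frac{16}{b^2}+\frac{12a}{s^3}\Big).
\]
This proves \eqref{neck}.

\emph{Step 3: choice of scale.} Fix $t\in\R$. Choose $j$ to minimize $s=\langle t-t_j\rangle$, and choose $c\in t_j+2\pi\mathbb Z$ with $|t-c|=s$. Then $\dist(t,Z)\ge s$. If $s\ge1$, the lemma follows from \eqref{disc}, so assume $s<1$.

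Let $a$ be the largest element of $\{0\}\cup\{a_{jl}\}_l$ that is at most $s$. Let $b$ be the smallest element of $\{1\}\cup\{a_{jl}\}_l$ that exceeds $s$. A point of $Z$ at distance less than $1$ from $c$ is at one of the distances $a_{jl}$. Hence the annulus $a<|\zeta-c|<b$ avoids $Z$, and so does the whole disc if $a=0$. The definition of $W$ gives $b^{-2}\le8W(t)$, and also $as^{-3}\le8W(t)$ if $a>0$. There are four cases.
\begin{itemize}
\item If $s\ge b/4$, use \eqref{disc} and $s^{-2}\le16b^{-2}$.
\item If $s<b/4$ and $a=0$, use \eqref{disc} and $\dist(t,Z)\ge3b/4$.
\item If $a>0$ and $s\le4a$, use \eqref{disc} and $s^{-2}\le4as^{-3}$.
\item If $0<4a<s<b/4$, use \eqref{neck}.
\end{itemize}
In each case, $|F''(t)|\lesssim\|F\|W(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
Let $I$ be the interval between two consecutive points of $T_M$, so that $|I|\le2\pi/M$. For a function $\chi$ on $I$, let $\Pi\chi$ be its linear interpolant at the endpoints. Each $t_j+2\pi\mathbb Z$ is contained in $T_M$. After shifting $t_j$ by a multiple of $2\pi$, we may therefore assume $I\subset[t_j,t_j+2\pi]$. On $I$, define
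\[
\chi^+_{jl}(t)=\frac{a_{jl}}{a_{jl}+t-t_j},\qquad
\chi^-_{jl}(t)=\frac{a_{jl}}{a_{jl}+t_j+2\pi-t},\qquad
\Lambda=\frac{t^2}2+\frac12\sum_{j,l}(\chi^+_{jl}+\chi^-_{jl}).
\]
Then $\Lambda''\ge W$ on $I$.

The monotone functions $(\chi^\pm_{jl})^{1/2}$ take the values $k/M$ at points of $T_M$, by \eqref{mesh}. Hence each varies by at most $1/M$ on $I$. For $\chi(x)=a/x$ on $[x_1,x_2]\subset(0,\infty)$, the maximum of $\Pi\chi-\chi$ occurs at $\sqrt{x_1x_2}$ and equals $\big(\sqrt{\chi(x_1)}-\sqrt{\chi(x_2)}\big)^2$. Thus $\Pi\chi^\pm_{jl}-\chi^\pm_{jl}\le M^{-2}$. There are at most four pairs $(j,l)$, so
\[
\Pi\Lambda-\Lambda\le\frac{|I|^2}8+\frac4{M^2}<\frac9{M^2}.
\]

Let $f\in V$, and let $F$ be as in Lemma \ref{curv}. Both functions $C_0\|F\|\Lambda\pm F$ are convex on $I$. It follows that $|F-\Pi F|\le9C_0\|F\|/M^2$ on $I$. Since $I$ was arbitrary,
\[
(1-9C_0/M^2)\,\|F\|\le\max_{U_M}|f| .
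\]
By Theorem \ref{criterion}, $\|F\|=\max_\B|f|$. Apply Lemma \ref{norming}, with $C=9C_0$.
\end{proof}

\subsection{Lower bounds and the bounding step}

\begin{theorem}\label{lower}
The following statements hold even if \eqref{suff} is required only for the Taylor remainder.
\begin{itemize}
\item[(i)] Let $N\ge3$, and let the state ellipsoid be a sufficiently small ball centered at $(1,0)$ for R2, or at $(1,0,0)$ for R3. Every $\kappa$-sufficient set of at most $N$ points of $\B$ has $\kappa\ge1+\pi^2/(2N^2)$ for R2, and $\kappa\ge1+2/N$ for R3.
\item[(ii)] For R2, take $\hat x=(1,0)$ and $E=\operatorname{diag}(\sqrt{1-b},\,b)$, with $0<b<1$. For every fixed nonempty finite set $U\subset\B$, the least $\kappa$ for which $U$ is $\kappa$-sufficient tends to infinity as $b\downarrow0$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof:} See Appendix.

\medskip
Part (i) matches the order in Theorem \ref{uniform}. It also matches Theorem \ref{net} for R2 and R3 when $\ell/d$ is bounded. Part (ii) applies to equally spaced samples, and to every realization of a Monte Carlo sample drawn without regard to the ellipse.

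\begin{algorithm}[Guaranteed bounding step]\label{alg}~
\begin{itemize}
\item Step 1: (Sampling) Choose $U$ and $\kappa$ from Theorem \ref{net} or, for R2, from Theorem \ref{uniform}.
\item Step 2: (Fitting) Minimize $\tr P$ or $\log\det P$ subject to $g(U)\subset\El(e,P)$.
\item Step 3: (Dilation) Return $\El(e,\kappa^2P)$.
\end{itemize}
\end{algorithm}

By \eqref{suff}, the output contains $g(\B)$. Step 2 is a relaxation of the problem of covering $g(\B)$. Hence, if $\El(e_*,P_*)$ is any ellipsoid containing $g(\B)$, the two objectives give, respectively,
\[
\tr(\kappa^2P)\le\kappa^2\tr P_*,\qquad \log\det(\kappa^2P)\le\log\det P_*+2m\log\kappa .
\]
The output thus supplies the measurement remainder bound that is assumed in the prediction and update theorems of \cite[Section 3]{WSZP}.

\section{Examples in target tracking}\label{s5}

The values below are obtained from the formulas, without simulation.

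\begin{example}
For R2, suppose that $d\ge19\ell$. This holds for the initial ellipse in the tracking example of \cite{WSZP}, where $\ell=\sqrt5$ and $d>55$. Since $H(\log20)=1.6653\ldots$, we have $\mu<10$. Fifty equally spaced samples are therefore $1.24$-sufficient, and one hundred are $1.052$-sufficient, because $\sec(\pi/5)<1.24$ and $\sec(\pi/10)<1.052$. For random samples, $\delta$ is half the largest angular gap and can be computed after the draw.
\end{example}

\begin{example}
For the ellipses in Theorem \ref{lower}(ii), the roots are
\[
w_{1,2}=\frac{-1\pm\sqrt{b+b^2}}{\sqrt{1-b}+b}.
\]
For small $b$ we get $t_1=t_2=\pi$ and $a_{jl}\sim\sqrt b$. The set \eqref{mesh} therefore places a fixed fraction of its points within $O(\sqrt b)$ of $t=\pi$. The bearing remainder has a narrow peak there, which every fixed sample eventually misses.
\end{example}

\section{Conclusion}\label{s6}

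For the planar range--bearing radar, $O(\varepsilon^{-1/2})$ explicit boundary points give a guaranteed remainder ellipsoid after dilation by $1+\varepsilon$, uniformly over all ellipses that avoid the sensor. This order is optimal. For three-dimensional and range-rate models, the guarantee has explicit constants that depend on $\ell/d$. We have not evaluated the constant in Theorem \ref{uniform}, so numerical certificates at present come from Theorem \ref{net}, whose values of $\nu$ are not claimed to be sharp. We also leave open whether the three-dimensional radar has a closed-form sample of optimal order with an absolute constant.

\section{Appendix}

Both proofs use a second-order expansion for R3. Take $\hat x=(\cos\psi_0,0,\sin\psi_0)$ with $|\psi_0|<\pi/2$, and use the orthonormal coordinates $(s,y,z)$ given by
\[
p_1=(1+s)\cos\psi_0-z\sin\psi_0,\qquad p_2=y,\qquad p_3=(1+s)\sin\psi_0+z\cos\psi_0 .
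\]
Up to terms of third order, $\rho=p_1+y^2/(2\cos\psi_0)$ and $\arctan(p_3/p_1)=\psi_0+z-sz$. The quadratic part of $(r,\theta,\psi)$ is therefore
\begin{equation}\label{Q}
Q(s,y,z)=\Big(\frac{y^2+z^2}2,\ \frac{y(z\tan\psi_0-s)}{\cos\psi_0},\ -sz-\frac{y^2}2\tan\psi_0\Big).
\end{equation}
For R2, set $\psi_0=z=0$ and omit the last component.

\begin{proof}[Proof of Proposition \ref{counter}]
Take $\psi_0=\pi/4$ and $K=\{s^2+y^2/4+4z^2\le1\}$. Let the state ellipsoid be $\eta K$ in these coordinates. Regarded as a function on $K$, the rescaled remainder $g/\eta^2$ converges uniformly to $Q$ as $\eta\downarrow0$.

Consider the segment $\Gamma=\{(1/2,0,\xi):-1/2\le\xi\le0\}$. Suppose that $(s,y,z)\in K$ and $Q(s,y,z)\in\Gamma$. Then $y^2+z^2=1$ and $|z|\le1/2$, so $y\ne0$. The second component of \eqref{Q} gives $s=z$, and the third gives $\xi=-(1+z^2)/2$. Hence $\xi=-1/2$ and $(s,y,z)=(0,\pm1,0)$. These two points are interior to $K$.

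Thus $\Gamma$ is disjoint from $Q(\partial K)$, one endpoint lies in $Q(K)$, and the other does not. Fix a convex open neighborhood $\Gamma'$ of $\Gamma$ at positive distance from $Q(\partial K)$. For small $\eta$, it contains a point of $g(\B)/\eta^2$ and a point outside that set, but no point of $g(\Sp)/\eta^2$. Being connected, $\Gamma'$ contains a boundary point of $g(\B)/\eta^2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use an elementary fact. A finite subset of an open slab is contained in an ellipsoid that lies in the slab and is centered on its middle hyperplane. To see this, take the normal semiaxis close to the half-width and the other semiaxes large.

(i) Let the ball have radius $\eta$, and write $u=(s,w)$ with $w\in\R^{n-1}$. By \eqref{Q}, $g/\eta^2$ converges uniformly to $(\|w\|^2/2,-sw)$. Hence an invertible affine transform $\gamma_\eta$ of $g$ converges uniformly to
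\[
\gamma(u)=(2\|w\|^2-1,\,-2sw),\qquad\|\gamma(u)\|^2=1-4\|w\|^2(1-\|u\|^2).
\]
The map $\gamma$ sends $\B$ into $\B$. It sends $\Sp$ onto $\Sp$, as one sees by writing $u=(\cos\varphi,\omega\sin\varphi)$ with $\|\omega\|=1$.

Put $c_N=\cos(\pi/N)$ for $n=2$, and $c_N=1-2/N$ for $n=3$. If $c>c_N$ and $\zeta\in\B$, the cap $\{\lambda\in\Sp:\lambda^T\zeta>c\}$ has normalized measure less than $1/N$. So $N$ such caps cannot cover $\Sp$. By compactness, each $U$ with at most $N$ points admits a unit vector $\lambda$ with $\lambda^T\gamma\le c_N$ on $U$.

Fix $\varepsilon>0$, and take $\eta$ so small that $\|\gamma_\eta-\gamma\|<\varepsilon$ on $\B$. Then $\gamma_\eta(U)$ lies in the slab $-1-\varepsilon<\lambda^T\zeta<c_N+\varepsilon$, while $\max_\B\lambda^T\gamma_\eta>1-\varepsilon$. Applying \eqref{suff} to an ellipsoid inside this slab gives
\[
\kappa\ge\frac{3-c_N-2\varepsilon}{1+c_N+2\varepsilon}.
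\]
As $\varepsilon\downarrow0$, the right side tends to $1+2\tan^2(\pi/(2N))$ for $n=2$, and to $1+2/(N-1)$ for $n=3$. Both limits strictly exceed the asserted bounds.

(ii) The bearing remainder is
\[
g_2(u)=\arctan\frac{bu_2}{1+\sqrt{1-b}\,u_1}-bu_2 .
\]
It vanishes at $u=(-1,0)$. At any other $u\in\B$, it satisfies $|g_2(u)|\le b\,(1+1/\min\{1,1+u_1\})$. Thus $g(U)$ lies in a slab $|\zeta_2|<C_Ub$, with $C_U$ independent of $b$.

At the point $u=(-\sqrt{1-b},\sqrt b)\in\Sp$, however, $g_2(u)=\arctan\sqrt b-b^{3/2}$. Applying \eqref{suff} to an ellipse inside the slab gives
\[
\kappa\ge\frac{\arctan\sqrt b-b^{3/2}}{C_Ub}\longrightarrow\infty .\qedhere
\]
\end{proof}

\end{document}
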